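# When Does Satisficing Lead to Cooperation in Mutual Interests Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated mutual interests games in which players rank actions by cumulative payoff relative to an adaptive aspiration level. Pazgal's theorem asserts that high initial aspirations and any tremble probability $\varepsilon\in(0,1)$ lead, with probability close to one, to permanent play of the Pareto dominant profile. We show that this is false in general, and that it holds for all games with "risk ratios" at most $\rho$ if and only if $\varepsilon\rho\le1$. In this range we strengthen it in two ways. From a common initial aspiration level $H$, cooperation is permanent after $O(\log H)$ periods, except with probability polynomially small in $H$. With generic payoffs, one ambitious player suffices for convergence with probability close to one. If trembles are replaced by mere hesitation, the same rates hold in every mutual interests game. Finally, Pazgal's conjecture on vanishing uniform trembles fails in a five-player game, but holds in every mutual interests game once all players hesitate.

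## 1. Introduction

Can agents who see nothing but their own payoffs find an outcome that is best for all of them, and stay there? The natural test case is a Mutual Interests (*MI*) game, in which every player strictly prefers one action profile to all the others (Aumann and Sorin [1989]).

Pazgal [1995] proposed an answer for case-based satisficers in the sense of Gilboa and Schmeidler [1996]. A player scores each action by the sum of its past payoffs, measured from her current aspiration level. She keeps her action while its score is highest. Otherwise she tries to switch, and with probability $\varepsilon$ trembles to a random action. His main theorem states that sufficiently ambitious players eventually cooperate forever, with high probability, in every *MI* game and for every $\varepsilon\in(0,1)$. He also conjectured that vanishing "uniform" trembles, which may strike in any period, make the frequency of cooperation tend to one.

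Later work has dealt with smaller games or other rules. Kim [1999] obtains the efficient outcome for satisficers in a class of two by two games. Karandikar, Mookherjee, Ray and Vega-Redondo [1998] study two by two games with slowly adjusting, perturbed aspirations, and Chasparis, Arapostathis and Shamma [2013] extend their approach to many players and actions. Marden, Young and Pao [2014] design a payoff-based rule that selects welfare maximizers. The last three papers obtain efficient play most of the time, in a small noise limit. For permanent cooperation under the cumulative rule, Pazgal's statement is the most general we know.

His proof, however, relies on the assertion (his Lemma 3) that a countable Markov chain must enter an absorbing set that is reachable from every state. A random walk that drifts away from an absorbing point shows otherwise, and such a drift can arise here. Suppose that a player alternates between two mediocre actions, and that her cooperative action is very costly unless the others join her. Every switch is a chance to tremble onto it. Its score may then fall faster than the other two, so that she never again chooses it deliberately.

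We determine when this can happen. A player's *risk ratio* is her largest loss from the cooperative action divided by her smallest loss from any other action. Over all games with ratios at most $\rho$, the threshold is exactly $\varepsilon\rho=1$. Up to the threshold we prove convergence with rates, and show that generically one ambitious player is enough for convergence. Moreover, random actions are not needed. If ambitious players only *hesitate*, sometimes postponing a switch, they cooperate with high probability in every *MI* game. Hesitation also makes the conjecture on uniform trembles true. Without it, the frequency of cooperation can tend to zero.

Several ingredients are borrowed. The division into a discovery stage and a settling stage, and the use of noise to steer play, are Pazgal's. Hesitation is the inertia familiar from learning in games (Young [2004]). Our exponential potential is adapted from drift analysis and balanced allocations (Hajek [1982], Peres, Talwar and Wieder [2010]). Lemma 3 below is the usual drift and small set argument (Meyn and Tweedie [1993]).

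Section 2 gives the model and the main results, and Section 3 proves them. Section 4 treats uniform trembles. Section 5 contains concluding remarks.

## 2. Model and Results

There are $n\ge2$ players. Player $i$ has a set $A^i$ of $m^i\ge2$ actions and a payoff function $u^i$ on the finite set $A=\prod_iA^i$. There is a profile $a^*$ whose *losses*
$$\ell^i(a)=u^i(a^*)-u^i(a)$$
are positive for all $i$ and all $a\ne a^*$. We write $*$ for a player's component of $a^*$, and call her other actions *ordinary*. Let
$$\bar\ell=\max_{i,a}\ell^i(a),\qquad \delta^i=\min_{a:\,a^i\ne*}\ell^i(a),\qquad \rho^i=\frac1{\delta^i}\max_{a:\,a^i=*}\ell^i(a).$$
The number $\rho^i$ is player $i$'s risk ratio.

The profile $a_t$ is played in period $t=1,2,\dots$, and *date* $t$ is the end of that period. Given an initial aspiration level $H^i_0$ and an adjustment rate $\alpha^i\in(0,1)$, define
$$M^i_t=\max_{\tau\le t}u^i(a_\tau),\qquad H^i_t=\alpha^iH^i_{t-1}+(1-\alpha^i)M^i_t,$$
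$$U^i_t(b)=\sum_{\tau\le t:\ a^i_\tau=b}\big(u^i(a_\tau)-H^i_t\big).$$
An action is *best* at date $t$ if it maximizes $U^i_t$. Player $i$ is *content* if $a^i_t$ is best, and *discontent* otherwise.

Players randomize independently. First period actions are uniform. A content player repeats her action. A discontent player $i$

- hesitates, that is, repeats her action, with probability $\kappa^i$;
- draws uniformly from her best actions with probability $(1-\kappa^i)(1-\varepsilon^i)$;
- trembles, that is, draws uniformly from $A^i$, with probability $(1-\kappa^i)\varepsilon^i$.

Here $\kappa^i,\varepsilon^i\in[0,1)$. Except in Theorem 4(b), **we assume $\kappa^i+\varepsilon^i>0$ for every $i$.** Pazgal's model is the case $\kappa^i=0$, $\varepsilon^i=\varepsilon$.

Let $T^*=\inf\{t: a_\tau=a^*\text{ for all }\tau\ge t\}$. Pazgal's conclusion is that $P(T^*<\infty)\to1$ as $\min_iH^i_0\to\infty$. Our condition is that, for every $i$,
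$$m^i=2\qquad\text{or}\qquad \varepsilon^i\big((m^i-1)\rho^i+1\big)<m^i.\tag{R}$$
It holds whenever $\varepsilon^i\rho^i\le1$ for all $i$. In particular, it holds in every *MI* game if players only hesitate.

**Theorem 1:** *Assume (R).*

*(a) For any initial aspiration levels, $T^*<\infty$ almost surely on the event that $a^*$ is played at least once.*

*(b) Let $\underline h$ and $\bar h$ be the least and the greatest of the numbers $H^i_0-u^i(a^*)$. There are constants $C,c>0$, independent of the initial aspiration levels, such that for $\underline h\ge2$,*
$$P\big(T^*>C\log\bar h\big)\le C\,\underline h^{-c}.$$

The factor $m^i-1$ in (R) is within one of the best possible.

**Theorem 2:** *In Pazgal's model, let $m\ge3$ and $\varepsilon((m-2)\rho+1)>m$. There is a two-player MI game with $m^1=m$, $\rho^1=\rho$ and $\rho^2=1$ such that, for any common adjustment rate, $P(T^*<\infty)\to0$ as the common initial aspiration level tends to infinity.*

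**Corollary:** *Fix $\varepsilon\in(0,1)$ and $\rho\ge1$. In Pazgal's model, his conclusion holds for all MI games with risk ratios at most $\rho$, and all adjustment rates, if and only if $\varepsilon\rho\le1$.*

Indeed, Theorem 1 applies if $\varepsilon\rho\le1$, and Theorem 2 applies for large $m$ if $\varepsilon\rho>1$.

The next theorem requires ambition of one player only. Its hypothesis on payoffs holds whenever no player has payoff ties.

**Theorem 3:** *Assume (R) and $\varepsilon^i>0$ for all $i$. Suppose that, for every $j\ne1$, $u^j(a)\ne u^j(a')$ whenever player 1's actions in $a$ and $a'$ differ. Fix arbitrary levels $H^j_0$, $j\ne1$. Then $P(T^*<\infty)\to1$ as $H^1_0\to\infty$.*

## 3. Proofs

Constants $C,c>0$ may change from line to line, and never depend on initial aspirations. We write $E_t$ and $P_t$ for conditioning on the history at date $t$. By the *strong law* we mean the fact that a martingale whose differences have uniformly bounded second moments is almost surely $o(t)$.

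Fix $p\in(0,1)$ such that every player repeats her action with probability at least $p$, and every discontent player chooses any given best action with probability at least $p$.

Let $K^i_t(b)$ count player $i$'s plays of $b$ up to date $t$, and let $L^i_t(b)$ be her total loss from them. With $h^i_t=H^i_t-u^i(a^*)$, we have
$$-U^i_t(b)=L^i_t(b)+h^i_tK^i_t(b),\qquad (\alpha^i)^th^i_0-\bar\ell\le h^i_t\le(\alpha^i)^th^i_0.\tag1$$
Thus best actions are least played whenever $h^i_t>t\bar\ell$. Also, $h^i_t=\alpha^ih^i_{t-1}$ once $a^*$ has been played.

So players first balance counts and later balance losses. To cover both stages, consider *costs* $g^i:A\to[0,\infty)$ that vanish exactly at $a^*$ and satisfy, for some $r^i>0$,
$$g^i(a)\le r^i\ \text{ if }a^i=*,\qquad g^i(a)\ge1\ \text{ if }a^i\ne*,\qquad \varepsilon^i\big((m^i-1)r^i+1\big)<m^i.\tag2$$
Let $\bar g$ be the largest cost and $3\gamma$ the smallest positive cost. Put
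$$X^i_t(b)=\sum_{\tau\le t:\ a^i_\tau=b}g^i(a_\tau).$$
Date $t\geq1$ is *accurate* if every best action $b$ of every player $i$ satisfies $X^i_t(b)\le\min X^i_t+\gamma$. It is *quiet* if $a_t=a^*$ and all players are content, and *restless* otherwise.

We add to the current action an allowance for the cost of future hesitation. Let $w^i=\kappa^i/(1-\kappa^i)$, $r^i_*=r^i$, and $r^i_b=1$ for ordinary $b$. For $\theta>0$ define
$$Y^i_t(b)=X^i_t(b)+w^ir^i_b\,\mathbf 1\{a^i_t=b\},\qquad v^i_t=\sum_{b\ne*}e^{\theta(Y^i_t(*)-Y^i_t(b))},\qquad V_t=\sum_iv^i_t.$$
If $t$ is quiet, then $a_{t+1}=a^*$ and $V_{t+1}=V_t$.

**Lemma 1:** *There are $\theta>0$, $\lambda\in(0,1)$ and $C_0>0$ such that $V_{t+1}\le eV_t$ always, and $E_tV_{t+1}\le\lambda V_t+C_0$ at every accurate date.*

**Proof:** Fix a player and drop her index. Let $Z(b)$ be the change in $Y(*)-Y(b)$ from $t$ to $t+1$. Then $|Z(b)|\le D$ for a constant $D$. Taking $\theta\le1/D$ gives the first claim. If $*$ is best at an accurate date $t$, then $v_t$ and $v_{t+1}$ are bounded by a constant.

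Suppose that $*$ is not best. Let $\pi_b$ be the share of the term $b$ in the sum $v_t$. A best action $b$ satisfies $Y_t(b)\le Y_t(b')+\gamma+w$ for every ordinary $b'$. Hence
$$\pi_b\ge\frac{e^{-\theta(\gamma+w)}}{m-1}\equiv\pi(\theta).$$
If the player is content, she repeats a best action at cost at least 1, so $\sum_b\pi_bZ(b)\le-\pi(\theta)$.

If she is discontent, let $q(b)$ be the probability that she chooses $b$ given that she does not hesitate. Were the cost of $b$ exactly $r_b$, the expected change in $Y(b)$ would be
$$r_b\Big[(1+w)\big(\kappa\mathbf 1\{a_t=b\}+(1-\kappa)q(b)\big)-w\mathbf 1\{a_t=b\}\Big]=r_b\,q(b).$$
By (2), the expected change in $Y(*)$ is therefore at most $r\varepsilon/m$, and that in $Y(b)$ is at least $q(b)$ for ordinary $b$. Thus
$$\sum_{b\ne*}\pi_bE_tZ(b)\le\frac{(r-1)\varepsilon}m-(1-\varepsilon)\pi(\theta).$$
The right side is negative at $\theta=0$, by the last inequality in (2).

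So there is $\eta>0$ such that, in both cases, $\sum_b\pi_bE_tZ(b)\le-\eta$ for all small $\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $E_tv_{t+1}\le(1-\theta\eta+\theta^2D^2)v_t$. Choose $\theta$ small enough for all players and sum. ∎

We fix this $\theta$. In the next two lemmas, $1\le s\le\sigma\le\infty$ are stopping times, $s$ is finite, and all dates in $[s,\sigma)$ are accurate. Let $N$ be the number of restless dates in $[s,\sigma)$.

**Lemma 2:** *For every $B$ there are an integer $J\ge1$ and $p'>0$, independent of $s$ and $\sigma$, such that $P_s(N\le J)\ge p'$ whenever $V_s\le B$.*

**Proof:** There is $B'\ge\bar g+\gamma$, determined by $B$, such that $X^i_s(*)\le\min X^i_s+B'$ for all $i$. Let $m=\max_im^i$, and fix an integer $R>B'+m\bar g+\gamma$.

Call an ordinary action *exhausted* once it has been played $R$ times after date $s$. Call player $i$ *ready* if $X^i(b)>X^i(*)+\gamma$ for every ordinary $b$. A ready player's only best action is $*$. Consider the following plan for the choices made at dates in $[s,\sigma)$.

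1. If all players are ready, they play $a^*$.
2. Otherwise, a player whose current action is ordinary repeats it if she is ready or if it is not exhausted.
3. Every other player plays a best action, namely her current one if she is content.

The plan is followed with probability at least $p^n$ at a restless date, and with certainty at a quiet date. Once rule 1 applies, it continues to apply. It suffices to bound the number of restless dates along the plan by a constant $J$, and to take $p'=p^{nJ}$.

Accuracy and the definition of $\gamma$ give the following fact:

(†) If an unready player plays $*$ at positive cost, then $*$ is not best for her at the next date, provided that date precedes $\sigma$.

We claim that rule 3 never selects an exhausted action. Fix a player, and let $s'\ge s$ be the date just before her first ordinary play under the plan. Either $s'=s$, or she has just played $*$ as a best action. In both cases $X_{s'}(*)\le\min X_{s'}+B'$.

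After $s'$, and before rule 1 applies, she begins a spell on $*$ only when she is unready and leaves an exhausted action. She remains unready during the spell, so by (†) the spell adds at most $\bar g$ to $X(*)$. Up to the first violation of the claim, different spells follow different exhausted actions, so there are at most $m-1$ spells. Every exhausted $b$ therefore satisfies
$$X(b)\ge X_{s'}(b)+R>X_{s'}(*)+m\bar g+\gamma\ge X(*)+\gamma.$$
Such a $b$ is not best, which proves the claim.

Now, whenever the plan prescribes a profile other than $a^*$, some player is unready. She plays either an unexhausted ordinary action, or $*$ at positive cost. For each player the first happens at most $(m-1)R$ times. By (†) the second is immediately followed by the first, unless $\sigma$ has arrived. So the plan prescribes at most $2nmR$ profiles other than $a^*$.

Finally, if $t$ is restless and $a_t=a^*$, a discontent player leaves $*$ by rule 3. Every restless date thus has $a_t\ne a^*$ or $a_{t+1}\ne a^*$, and $J=4nmR+1$ will do. ∎

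**Lemma 3:** *$P_s(N>k)\le C(1+V_s)e^{-ck}$ for all $k\ge0$.*

**Proof:** Let $t_0<t_1<\cdots$ be the restless dates in $[s,\sigma)$. Put $\hat V_k=V_{t_k}$ if $t_k$ exists, and $\hat V_k=0$ otherwise. Since $V$ does not move after a quiet date, $\hat V_0\le V_s$ and $\hat V_{k+1}\le V_{t_k+1}$. Iterating Lemma 1 gives, with $C_1=C_0/(1-\lambda)$,
$$E_{t_k}\hat V_{k+j}\le\lambda\hat V_k+C_1\qquad\text{for all }j\ge1.$$
Take $J$ and $p'$ from Lemma 2 for $B=2C_1/(1-\lambda)$. Let $Q=2C_1/p'$ and $W_k=\hat V_k+Q\,\mathbf 1\{t_k\text{ exists}\}$. When $t_k$ exists,
$$E_{t_k}W_{k+J}\le\begin{cases}\lambda\hat V_k+(1-p'/2)Q&\text{if }\hat V_k\le B,\\[2pt] \frac{1+\lambda}2\hat V_k+Q&\text{if }\hat V_k>B.\end{cases}$$
In both cases this is at most $\lambda'W_k$, for a constant $\lambda'<1$. Hence $P_s(t_{kJ}\text{ exists})\le(\lambda')^k(V_s+Q)/Q$. ∎

The discovery stage does not require (R).

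**Lemma 4:** *Let $\alpha_*=\min_i\alpha^i$ and $T_0=\lfloor\log\underline h/(2\log(1/\alpha_*))\rfloor$. For large $\underline h$, with probability at least $1-C\underline h^{-c}$, the profile $a^*$ is played by date $T_0$. In that event $h^i_t>0$ for all $i$ and $t$.*

**Proof:** The costs $g^i(a)=\mathbf 1\{a\ne a^*\}$ satisfy (2) with $r^i=1$. Let $\sigma$ be the smaller of $T_0+1$ and the first period in which $a^*$ is played. For $t\le T_0$, (1) gives $h^i_t\ge\sqrt{\underline h}-\bar\ell>t\bar\ell$. Before $\sigma$ we have $X^i_t=K^i_t$, so all dates in $[1,\sigma)$ are accurate and restless. By Lemma 3, $P(\sigma>T_0)\le Ce^{-cT_0}$. After $a^*$ is played, $h^i_t$ keeps its sign. ∎

**Proof of Theorem 1:** A player with two actions behaves exactly as if her parameters $(\kappa^i,\varepsilon^i)$ were $(\kappa^i+(1-\kappa^i)\varepsilon^i/2,\ 0)$. We may therefore assume that the inequality in (R) holds for all $i$. The costs $g^i=\ell^i/\delta^i$ then satisfy (2) with $r^i=\rho^i$. By (1), date $t$ is accurate if
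$$t\,|h^i_t|\le\gamma\delta^i\quad\text{for all }i.\tag3$$

(a) Condition on any finite history containing $a^*$. From then on each $h^i_t$ decays geometrically, so (3) holds from some deterministic date on. By Lemma 3 there are almost surely finitely many restless dates.

(b) We may assume that $\underline h$ is large. Condition on a history of length $T_0$ containing $a^*$. By (1) and Lemma 4, (3) holds for all $t\ge s=\lceil C_2\log\bar h\rceil\ge T_0$, where $C_2\ge1$ is a suitable constant. Since $V_s\le Ce^s$, Lemma 3 shows that, with probability at least $1-Ce^{-s}\ge1-C/\bar h$, the total number $N'$ of restless dates is at most $Cs$.

It remains to show that restless dates cannot come late. Suppose that $t-1$ is quiet and $t$ is restless. Then $a_t=a^*$, and for some player and some ordinary $b$ the difference $U(b)-U(*)$ has strictly increased. Put $k=K_t(*)-K_t(b)$. By (1), $k\alpha h_{t-1}>(k-1)h_{t-1}$. Since $h_{t-1}>0$, this means $k<1/(1-\alpha)$.

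On the other hand $k\ge t-2N'$, because at most $N'$ periods have a profile other than $a^*$. So every block of consecutive restless dates begins by date $2N'+C$. Hence $T^*\le3N'+C$, and Lemma 4 completes the proof. ∎

**Proof of Theorem 2:** Let
$$q=\frac\varepsilon m,\qquad \beta=\frac q{1-q}\cdot\frac{m-2}{m-1},\qquad \eta=\frac{\rho\beta-1/(m-1)}{1+\beta}.$$
The hypothesis says that $\eta>0$, and it implies $\rho>1$. Give player 2 a number $m'>\max\{1,4\rho/\eta\}$ of actions. Both payoffs are $0$ at $a^*$. At every other profile player 2 gets $-1$, while player 1 gets $-\rho$ if she plays $*$ and $-1$ otherwise.

Write the common initial level as $\alpha^{-T}$, with $T\to\infty$. Put $T_1=\lfloor T-\sqrt T\rfloor$ and $T_2=\lceil T+\sqrt T\rceil$. By (1), for large $T$,
$$h^i_t>t\bar\ell\ \text{ for }t\le T_1,\qquad th^i_t\le1\ \text{ for }t\ge T_2.\tag4$$

Let $K_t=K^1_t(*)$ and $k_t=\min_{b\ne*}K^1_t(b)$, so that $k_t\le(t-K_t)/(m-1)$. Among the first $t$ periods, let

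- $J_t$ count the plays of $a^*$;
- $F_t$ count the periods in which only player 2 plays $*$;
- $G_t$ count the periods in which player 2 chooses $*$ although it is not best;
- $K'_t$ and $O'_t$ count the periods in which player 1, being discontent, chooses $*$ and an ordinary action, respectively.

The following are supermartingales with increments in $[-1,1]$:
$$qO'_t-(1-q)K'_t,\qquad G_t-\frac t{m'},\qquad \sum_{T_2<\tau\le t}\mathbf 1\{*\text{ is not best for player 1 at }\tau-1\}\,(\Delta J_\tau-\Delta F_\tau).$$
For the third, note that when $*$ is not best, player 1 chooses it with probability at most $q<1/2$, independently of player 2.

By Azuma's inequality, each exceeds $t^{2/3}$ at date $t$ with probability at most $\exp(-ct^{1/3})$. Together with Lemma 4, this shows that with probability tending to one all three are at most $t^{2/3}$ for every $t\ge T/2$, and $h^i_t>0$ for all $i,t$. We work on this event, with $t\ge T/2$. The $O$-terms are uniform in $T$.

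*Player 1 plays $*$ often.* If she is content at date $\tau$ with an ordinary action $b$, then $K^1_\tau(b)=k_\tau$, and so $k_\tau>k_{\tau-1}$. There are at most $k_t$ such dates up to $t$. Hence
$$t-K_t\le1+O'_t+k_t\le1+O'_t+\frac{t-K_t}{m-1}.$$
The first supermartingale now gives $K_t\ge\beta(t-K_t)-O(t^{2/3})$. Thus $t-K_t\le t/(1+\beta)+O(t^{2/3})$, and
$$\rho K_t-k_t\ge\eta t-O(t^{2/3}).\tag5$$

*Player 2 seldom joins her.* If $*$ is best for player 2 at date $\tau$, then for every ordinary $b$,
$$F_\tau+h^2_\tau(F_\tau+J_\tau)\le(1+h^2_\tau)K^2_\tau(b).$$
So $F_\tau\le K^2_\tau(b)$ for all such $b$, and $F_\tau\le\tau/m'$. Considering the last time she chose $*$ as a best action, we get
$$F_t\le t/m'+1+G_t\le2t/m'+O(t^{2/3}).$$
By (4), her best actions are least played up to date $T_1$. The same argument therefore gives $J_{T_1}\le K^2_{T_1}(*)\le2T_1/m'+O(T^{2/3})$. Hence $J_{T_2}\le2T_2/m'+O(T^{2/3})$.

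*The action $*$ never recovers.* Suppose that $t$ is the first date from $T_2$ on at which $*$ is best for player 1. The third supermartingale gives
$$J_t\le J_{T_2}+F_t+t^{2/3}\le4t/m'+O(t^{2/3}).$$
For her least played ordinary action $b$, (1), (4) and (5) yield
$$U^1_t(b)-U^1_t(*)\ge\rho(K_t-J_t)-k_t-1\ge(\eta-4\rho/m')t-O(t^{2/3}).$$
This is positive for large $T$, a contradiction.

So, with probability tending to one, $*$ is never best for player 1 from $T_2$ on. While it is not best, she chooses it with conditional probability at most $q$. The paths on which it is never again best and yet $T^*<\infty$ therefore form a null set. ∎

**Proof of Theorem 3:** Consider the limit process in which player 1's best actions are those with the smallest total loss among her least played ones. By (1), over any fixed horizon it has the same law as the true process once $H^1_0$ is large. By Theorem 1(a), it suffices to show that the limit process almost surely plays $a^*$.

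Call a period a *record* if it raises $M^j$ for some $j\ne1$. There are finitely many records. Condition on a history of length $s\ge1$ without $a^*$, and let $\sigma$ be the next record. It suffices to show that $\sigma<\infty$ almost surely. Note that a play of $a^*$ would be a record.

Define $X$, $\bar g$, $\gamma$ and accuracy as before, now from the costs $g^1\equiv1$ and $g^j=\max\{M^j_s-u^j,0\}$ for $j\ne1$. We shall not use (2). Before $\sigma$,
$$-U^j_t(b)=X^j_t(b)+K^j_t(b)(H^j_t-M^j_s),$$
and $H^j_t-M^j_s$ decays geometrically. So from some deterministic date on, all dates before $\sigma$ are accurate. We consider only these dates.

Let $\Gamma^i_t$ be the difference between the two smallest entries of $X^i_t$. It changes by at most $\bar g$ per period. Consider a maximal interval of dates on which $\Gamma^i_t>\bar g$. Throughout the interval one fixed action is uniquely best. The player is discontent for the first $D\geq0$ dates, where $D>k$ has conditional probability at most $(1-p)^k$. She then stays on the best action, and each period of positive cost lowers $\Gamma^i$ by at least $3\gamma$.

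Every such interval, except perhaps the first, starts with $\Gamma^i\le2\bar g$. It therefore has $\Gamma^i\le(D+2)\bar g$ throughout, and contains at most $C(D+1)$ dates $t$ with $g^i(a_{t+1})>0$. The first interval contains finitely many such dates. At most $t$ intervals start by date $t$. Apply the strong law to the variables $(D+1)\mathbf 1\{(D+2)\bar g>B\}$. Almost surely on $\{\sigma=\infty\}$, for each integer $B\ge\bar g$, the set
$$Z^i(B)=\{t:\ \Gamma^i_t>B,\ g^i(a_{t+1})>0\}$$
has upper density at most $d(B)$, where $d(B)$ is deterministic and tends to $0$ as $B\to\infty$.

Since $g^1\equiv1$, there is $B_1$ such that the dates with $\Gamma^1_t\le B_1$ have lower density at least $1/2$. From such a date, player 1 changes action within $B_1+2$ periods if she plays best actions, and this has probability at least $p^{B_1+2}$. By the strong law along residue classes modulo $B_1+2$, the dates $t$ with $a^1_{t+1}\ne a^1_{t+2}$ have lower density at least some constant $d_0>0$.

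At such a date, the hypothesis on payoffs implies that $g^i(a_{t+1})$ and $g^i(a_{t+2})$ are not both zero, for any $i$. So either $\Gamma^i_t\le B+\bar g$, or one of $t,t+1$ lies in $Z^i(B)$. Choose $B$ with $2n\,d(B)<d_0$, and put $B'=B+\bar g$. Almost surely on $\{\sigma=\infty\}$, infinitely many dates have $\max_i\Gamma^i_t\le B'$.

From any such date, proceed as follows unless a record intervenes. All $j\ne1$ repeat their actions, while player 1 plays best actions. She changes action at least once in every $B'+2$ periods. After a bounded number of periods, each $j\ne1$ has thus added more than $B'+\gamma$ to the cost of her action, and is discontent for as long as she repeats it. Player 1 now repeats her action until she too is discontent, which takes at most $B'+1$ periods. Then everyone trembles to $*$.

This continuation has probability bounded away from zero. By Lévy's zero-one law, $P_t(\sigma<\infty)\to\mathbf 1\{\sigma<\infty\}$ almost surely. Hence $P(\sigma=\infty)=0$. ∎

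## 4. Uniform Trembles

Suppose now that in every period each player, independently and with probability $\nu\in(0,1)$, draws her action uniformly, whether or not she is content. Otherwise she follows the rule of Section 2. Let $f_t$ be the frequency of $a^*$ in the first $t$ periods. Pazgal's conjecture, suggested by simulations, concerns the case $\kappa^i=\varepsilon^i=0$. As usual for stochastic stability, we let $t\to\infty$ first and then $\nu\to0$.

**Theorem 4:** *The following hold almost surely, for all initial aspiration levels and adjustment rates, with $C$ independent of $\nu$.*

*(a) If $\kappa^i+\varepsilon^i>0$ for all $i$ and (R) holds, then $\liminf f_t\ge1-C\nu$.*

*(b) There is a five-player MI game, with two actions each, in which $\limsup f_t\le C\nu$ when $\kappa^i=\varepsilon^i=0$ for all $i$.*

**Proof:** We may assume that $\nu$ is small. Histories now also record when uniform trembles occur. Every profile is almost surely played, so each $h^i_t$ eventually decays geometrically.

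(a) Use the costs from the proof of Theorem 1. All dates from some finite stopping time $s_0$ on are accurate. Let $s_{k+1}=t+1$, where $t\ge s_k$ is the first quiet date that is followed by a uniform tremble.

Lemma 1 holds with $\lambda+en\nu\le(1+\lambda)/2$ in place of $\lambda$. The proofs of Lemmas 2 and 3 apply on $[s_k,s_{k+1})$ with $p/2$ in place of $p$, because a quiet date there is followed either by $a^*$ or by the end of the interval. The constants do not depend on $\nu$.

Now $V$ is bounded at accurate quiet dates, so $V_{s_k}\le C$ for $k\ge1$. The numbers of restless dates in these intervals therefore have uniformly exponential conditional tails, and the first interval has finitely many. At most $n\nu t+o(t)$ intervals start by date $t$. By the strong law, at most $C\nu t+o(t)$ dates up to $t$ are restless.

(b) Each player has a *dear* action and a *cheap* one. The action $*$ is dear for players 1, 2, 3 and cheap for players 4, 5. All payoffs are $0$ at $a^*$. At every other profile a player gets $-\sqrt2$ from her dear action and $-1$ from her cheap one.

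Let $z^i_t=L^i_t(\text{dear})-L^i_t(\text{cheap})$. It has the form $k\sqrt2-k'$, with integers $k,k'\ge0$ and $k+k'\le t$. Once a profile other than $a^*$ has been played, $|2k^2-k'^2|\ge1$, so $|z^i_t|\ge1/(2t)$. By (1), from some finite stopping time on, the unique best action is the dear one if $z^i<0$ and the cheap one otherwise. Each player *errs*, that is, plays her other action, with probability $\nu/2$.

Define
$$\varphi(z)=\begin{cases}\lceil(-1-z)/\sqrt2\,\rceil& z<-1,\\ 0&-1\le z<\sqrt2,\\ \lfloor z-\sqrt2\rfloor+1& z\ge\sqrt2,\end{cases}\qquad \Phi=\sum_i\varphi(z^i).$$
Call player $i$ *displaced* if $\varphi(z^i)>0$. A play of $a^*$ changes no $z^i$. In any other period:

- a player who does not err lowers $\varphi(z^i)$ by 1 if she is displaced, and keeps it at 0 otherwise;
- a player who errs raises $\varphi(z^i)$ by at most 1 if $z^i<0$, and by at most 2 otherwise;
- every $z^i$ changes by $-1$ modulo $1+\sqrt2$.

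By the last property, all undisplaced players have the same $z^i$. Let $\mathcal R$ be the set of states at which $*$ is best for all, that is, $z^1,z^2,z^3<0\le z^4,z^5$. In $\mathcal R$ one of the two groups is entirely displaced, so at least two players are displaced.

We bound the drift $E_t\Phi_{t+1}-\Phi_t$. It is at most $5\nu$ everywhere. It is at most $-1/2$ at states outside $\mathcal R$ with $\Phi>0$. In $\mathcal R$ nothing changes unless someone errs. The changes in $\Phi$ caused by the five possible single errors sum to at most
$$3\cdot1+2\cdot2-2\cdot4=-1,$$
since each displaced player moves down in four of the five cases. So the drift in $\mathcal R$ is at most $-\nu/2+O(\nu^2)\le-\nu/3$.

Let $\mathcal S$ be the set of states with exactly one displaced player and $\Phi\le2$. It is disjoint from $\mathcal R$. Let $\Psi=0$ on $\mathcal S$ and $\Psi=\Phi$ elsewhere. Where $\Phi=0$, it takes two errors to make $\Psi$ positive, so the drift of $\Psi$ is $O(\nu^2)$. On $\mathcal S$ it takes at least one, so the drift is at most $C_3\nu$ for a constant $C_3$. Elsewhere the drift of $\Psi$ is at most that of $\Phi$.

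Consequently $\Theta=\Psi+2C_3\nu\Phi$ is nonnegative, has bounded increments, and satisfies
$$E_t\Theta_{t+1}-\Theta_t\le C\nu^2-\frac\nu3\,\mathbf 1\{z_t\in\mathcal R\}.$$
By the strong law, the dates in $\mathcal R$ have upper density at most $3C\nu$. Outside $\mathcal R$ a play of $a^*$ requires an error, and periods with an error have density at most $5\nu/2$. ∎

## 5. Concluding Remarks

1. The logarithmic time in Theorem 1(b) cannot be reduced in order. By (1), the best actions of the most ambitious player are least played up to a date $T$ of order $\log\bar h$. If $T^*\le T/4$, she is discontent at every date in $(T/2,T]$ and yet never leaves $*$. This has probability at most $(1-p)^{T/2}$.

2. The failure probability cannot in general be smaller than a power of $\underline h$. Take the two-player stag hunt in which a joint stag pays 2, a lone stag 0 and a hare 1, with common $\alpha$ and large common $H_0$. Consider the path (stag, hare), (hare, stag), followed by hares forever. Along it, $U_t(\text{stag})<-1$ and $U_t(\text{hare})\ge-t\alpha^tH_0$ for $t\ge2$. Both players are thus content from date $C\log H_0$ on, and the path has probability at least $\frac14p^{2C\log H_0}$.

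3. The Corollary is exact over games of all sizes. For a fixed number $m\ge3$ of actions, we have not settled the range $m/((m-1)\rho+1)\le\varepsilon\le m/((m-2)\rho+1)$. The game in Theorem 4(b) uses exact relations among payoffs, and we do not know whether the limit frequency can be zero on an open set of games.
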